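\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\one{\mathbf{1}}
\def\bj{\mathbf{j}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dec}{dec}
\newcommand{\gen}{\mathrm{gen}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Lion and CLion: Tight Generalization Rates\\ for Sign-Based Optimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lion is a widely used optimizer that moves each coordinate by the sign of a momentum estimate. Huang, Zhang and Chen bounded its generalization error by $O(\frac{1}{N\tau^T})$, for $N$ samples, $T$ iterations and smallest non-zero gradient-estimator entry $\tau$. They also stated a rate of $O(\frac1N)$ for a cautious variant, CLion. We determine the worst-case rates under the same assumptions. Let $d$ be the dimension and $n=\min(T,N)$. For step sizes $\eta\ge\frac{1}{\sqrt dT}$ and small weight decay, the generalization error of Lion is
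$\Theta\big(\eta\sqrt d\,T\sqrt{n\min(d,n)}/N\big)$.
This rate is polynomial in $T$ and free of $\tau$. The upper bound covers nonconvex losses, while the lower bound holds on smooth convex losses for all momentum parameters, including SignSGD. If $\tau$ is bounded below, we also obtain $\widetilde O(\frac{1}{\tau N})$ at $\eta=\frac1{\sqrt dT}$, uniformly in $T$. For CLion with its prescribed parameters, the worst-case rate is $\Theta(\sqrt{n/d}/N)$. This improves the stated $O(\frac1N)$ when $d\gg n$ and disproves it when $d\ll n$.
\end{abstract}

\section{Introduction}
The optimizer used to train a model affects both the cost of training and the performance on new data. Alongside stochastic gradient descent (SGD) and Adam~\cite{adam}, methods that keep only the sign of an update are now common. SignSGD~\cite{signsgd} takes the sign of a stochastic gradient. Lion~\cite{lion} takes the sign of a momentum estimate and adds decoupled weight decay. Its optimization behavior is well studied. Chen et al.~\cite{lionk} interpreted it as a constrained method, Dong et al.~\cite{dong} and Jiang and Zhang~\cite{jiang} proved nonconvex convergence rates, and Yu et al.~\cite{yu} treated heavy-tailed noise.

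Generalization is usually studied through algorithmic stability. Hardt et al.~\cite{hardt} analyzed SGD in this way, and \cite{ramezani,leimomentum} analyzed momentum SGD. Building on Lei~\cite{lei}, Sun et al.~\cite{sun} studied SignSGD with weight decay and Chen et al.~\cite{heavy} studied normalized SGD. These two works measure generalization by gradients, whereas we consider loss values. More recently, Shin and Park~\cite{shin} showed that another discontinuous operation, rounding, worsens the generalization of gradient descent and the stability of SGD.

The closest work is that of Huang, Zhang and Chen~\cite{clion}. Their Theorem~1 bounds the generalization error of Lion by $O(\frac1{N\tau^T})$. They introduce CLion, which skips the sign operation when some non-zero entry is below a threshold $\nu$, and their Theorem~2 states that its error is $O(\frac1N)$.

A second baseline comes from a standard \emph{first-visit argument}: runs on neighboring datasets agree until the replaced sample is drawn~\cite{hardt,bassily,shin}. For a method that travels a distance at most $R$, this gives $O(R\min(T,N)/N)$, which does not vanish once $T\ge N$. We know of no matching lower bound for Lion or CLion, and upper bounds alone cannot tell which method generalizes better. We prove bounds in both directions (see Table~\ref{tab:1}).

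\begin{table}[t]
\centering
\caption{\textbf{Generalization error} at $\eta=\frac1{\sqrt dT}$ and $\lambda\le\frac12$, with $n=\min(T,N)$. The Lipschitz, smoothness and momentum parameters are constants. The cited statements give the exact conditions.}
\label{tab:1}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c}
\hline
\textbf{Algorithm} & \textbf{Reference} & \textbf{Generalization Error}\\ \hline
Lion, SignSGD & \cite[Theorem 1]{clion} & $O(1/(N\tau^T))$\\
Lion, SignSGD & first-visit argument & $O(n/N)$\\
Lion, SignSGD & Theorems~\ref{th:upper} and~\ref{th:lower} & $\Theta(\sqrt{n\min(d,n)}/N)$\\
Lion, SignSGD with margin $\tau$ & Theorem~\ref{th:margin} & $\widetilde O(1/(\tau N))$\\ \hline
CLion, $\nu\ge1$ & \cite[Theorem 2]{clion} & $O(1/N)$ (fails for $d\ll n$)\\
CLion, $\nu\ge1$ & Corollary~\ref{cor:clion} & $\Theta(\sqrt{n/d}/N)$\\ \hline
\end{tabular}
\end{table}

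\subsection*{Contributions}
\begin{itemize}
\item[1)] We replace the exponential bound for Lion by a polynomial bound without $\tau$. It also improves the first-visit bound by a factor of order $\sqrt{n/d}$ when $d<n$.
\item[2)] We prove a matching lower bound, jointly in $\eta$, $T$, $N$ and $d$, on smooth convex losses and for all momentum parameters. This is the main technical result.
\item[3)] When $\tau$ is bounded below, we show that a sample affects only logarithmically many sign vectors if the step size is small. At $\eta=\frac1{\sqrt dT}$, this reduces $\tau^{-T}$ to $\widetilde O(1/\tau)$, and to a logarithm of $1/\tau$ for large $T$.
\item[4)] We find the exact rate of CLion in the setting of \cite[Theorem~2]{clion}. The rate $O(\frac1N)$ holds there in the worst case if and only if $\min(T,N)=O(d)$.
\end{itemize}

\section*{Notations}
We write $[N]=\{1,\dots,N\}$. The norm $\|\cdot\|$ is Euclidean, $(w)_j$ is the $j$-th coordinate of $w$, and $\one$ is an all-ones vector. The map $\sign$ acts coordinatewise with $\sign(0)=0$, and $\sign_+$ is the same map with $\sign_+(0)=1$. The relation $a\gtrsim b$ means that $a$ is at least a positive universal constant times $b$. The notation $\widetilde O$ hides a logarithm of $1/\tau$.

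\section{Preliminaries}
\subsection{Problem}
Let $f(w;\xi)\ge0$ be a loss and $\mathcal D$ a distribution. The goal is to minimize the population risk $F$, given an i.i.d.\ sample $S=(\xi_1,\dots,\xi_N)$ with empirical risk $F_S$:
\[
F(w)=\E_{\xi\sim\mathcal D}[f(w;\xi)],\qquad F_S(w)=\frac1N\sum_{i=1}^Nf(w;\xi_i),\qquad w\in\R^d.
\]

\subsection{Definition of Generalization Error}
For an algorithm with output $w_T$, we set
\[
\gen=\E[F(w_T)-F_S(w_T)],
\]
where the expectation is over the sample and the algorithm. The generalization error is $|\gen|$.

\subsection{Definition of Algorithmic Stability}
\begin{definition}
A randomized algorithm $A$ is $\varepsilon$-uniformly stable if $\E_A[f(A(S);\xi)-f(A(S');\xi)]\le\varepsilon$ for all $\xi$ and all datasets $S,S'$ that differ in one sample.
\end{definition}

\begin{lemma}[\cite{shalev,hardt}]\label{lem:stab}
An $\varepsilon$-uniformly stable algorithm satisfies $|\gen|\le\varepsilon$.
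\end{lemma}

Our lower bounds concern $\gen$ itself, so they also apply to uniform stability.

\section{Lion and Cautious Lion Optimizers}
Algorithm~\ref{alg:1} describes both optimizers through an activation $h$. Indices are sampled with replacement, as in the generalization proofs of~\cite{clion}.

\begin{algorithm}[ht]
\caption{Lion-Type Optimizer with Activation $h$}
\label{alg:1}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\eta>0$, $\beta_1,\beta_2\in[0,1)$, $\lambda\in[0,1/\eta)$, a fixed $w_0\in\R^d$, and $m_0=0$;
\FOR{$t=1,\dots,T$}
\STATE Draw $j_t$ uniformly from $[N]$ and set $g_t=\nabla f(w_{t-1};\xi_{j_t})$;
\STATE $c_t=\beta_1m_{t-1}+(1-\beta_1)g_t$;
\STATE $w_t=w_{t-1}-\eta(h(c_t)+\lambda w_{t-1})$;
\STATE $m_t=\beta_2m_{t-1}+(1-\beta_2)g_t$;
\ENDFOR
\STATE \textbf{Output:} $w_T$.
\end{algorithmic}
\end{algorithm}

Lion uses $h=\sign$, and SignSGD is its special case $\beta_1=\beta_2=\lambda=0$. CLion~\cite{clion} uses
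\[
h_\nu(c)=\begin{cases}\sign(c)&\text{if every non-zero coordinate of $c$ has absolute value at least $\nu$},\\ c&\text{otherwise.}\end{cases}
\]
Throughout, we put
\[
n=\min(T,N),\qquad \rho=1-\eta\lambda,\qquad \Gamma_t=\sum_{s=0}^{t-1}\rho^s,\qquad \bj=(j_1,\dots,j_T).
\]
If $\eta\lambda T\le\frac12$, then $\rho^T\ge\frac12$ and $T/2\le\Gamma_T\le T$. Unrolling the algorithm gives
\begin{equation}\label{eq:unroll}
c_t=\sum_{s=1}^t\kappa_{t-s}g_s,\qquad w_t=\rho^tw_0-\eta\sum_{s=1}^t\rho^{t-s}h(c_s),
\end{equation}
where $\kappa_0=1-\beta_1$ and $\kappa_s=\beta_1(1-\beta_2)\beta_2^{s-1}$ for $s\ge1$, with $0^0=1$. The partial sums of these weights are
\[
\gamma_t=\sum_{s=0}^{t-1}\kappa_s=1-\beta_1\beta_2^{t-1}\in(0,1].
\]

\section{Generalization Analysis}
This section treats Lion first and CLion second. We keep the three assumptions of~\cite{clion}.

\begin{assumption}[\textbf{Smoothness}]\label{as:L}
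For every $\xi$, the gradient $\nabla f(\cdot;\xi)$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[\textbf{Lipschitzness}]\label{as:G}
For every $\xi$, the loss $f(\cdot;\xi)$ is $G$-Lipschitz.
\end{assumption}
\begin{assumption}[\textbf{Bounded Variance}]\label{as:V}
For every $w$, we have $\E\nabla f(w;\xi)=\nabla F(w)$ and $\E\|\nabla f(w;\xi)-\nabla F(w)\|^2\le\sigma^2$.
\end{assumption}

The first two assumptions imply the third with $\sigma=G$. By the \emph{worst case} we mean the supremum over all losses and distributions with given $G,L>0$.

By \eqref{eq:unroll}, we have $\|c_t\|\le G$. So if $\|h(c)\|\le B$ whenever $\|c\|\le G$, then
\begin{equation}\label{eq:R}
\|w_T-\rho^Tw_0\|\le R:=\eta\Gamma_TB.
\end{equation}
For Lion we take $B=\sqrt d$. A sign step of CLion has at most $G^2/\nu^2$ non-zero coordinates, so for CLion we take
\[
B=B_\nu:=\max\big(G,\min(\sqrt d,G/\nu)\big).
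\]

\subsection{Generalization Error of Lion Optimizer}
The full proofs for this subsection are in Appendix~\ref{app:lion}.

\begin{theorem}\label{th:upper}
Under Assumptions~\ref{as:L}--\ref{as:V}, Algorithm~\ref{alg:1} with $R$ as in \eqref{eq:R} satisfies
\[
|\gen|\le\frac{R\sqrt n}{N}\Big(\sigma+5\min(2G,LR)\sqrt{\min(d,n)}\Big).
\]
In particular, this holds for Lion and SignSGD with $R=\eta\sqrt d\,\Gamma_T$.
\end{theorem}

The proof applies classical chaining~\cite{dudley} to the samples that are actually drawn. It uses only that the method reads at most $n$ samples, at indices independent of the data, and ends in a fixed ball of radius $R$. The next theorem shows that Lion can overfit as much as any method with these two properties.

\begin{theorem}\label{th:lower}
Consider Lion with $d\ge3$, $T\ge2$, $w_0=0$ and arbitrary $N,G,L,\eta,\beta_1,\beta_2$. Let $R=\eta\sqrt d\,\Gamma_T$. Suppose that
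\[
\text{\rm(a)}\ \ \eta\lambda T\le\tfrac12\qquad\text{or}\qquad\text{\rm(b)}\ \ \eta\lambda\in(0,1)\text{ is rational}.
\]
Then there are a finitely supported distribution and a non-negative loss satisfying Assumptions~\ref{as:L} and~\ref{as:G} such that
\[
\gen\gtrsim R\min(G,LR)\frac{\sqrt{n\min(d,n)}}{N}.
\]
In case {\rm(a)}, every $f(\cdot;\xi)$ is convex.
\end{theorem}

\begin{proof}[Proof sketch]
Call a vector field triangular if each coordinate depends only on earlier coordinates. On a finite set, the signs of any such field can be realized by the gradient of a smooth convex function (Lemma~\ref{lem:interp}). Lion ignores scale, so an arbitrarily small multiple of this function steers it. Letting the gradients grow geometrically in time overrides the momentum.

We use three blocks of coordinates. The first is a clock. The second sums the samples seen in the first half of the run. The third then moves toward a codeword that encodes their coordinatewise majority $v$. Near this codeword, the loss penalizes samples that are negatively correlated with $v$, and training samples are penalized less often than fresh ones.
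\end{proof}

\begin{remark}
The two theorems match up to a universal constant whenever $LR\sqrt{\min(d,n)}\gtrsim G$. For constant $G$ and $L$, $\eta\ge\frac1{\sqrt dT}$ and $\eta\lambda T\le\frac12$, the worst-case error of Lion and SignSGD is therefore
\[
\Theta\Big(\eta\sqrt d\,T\,\frac{\sqrt{n\min(d,n)}}N\Big),
\]
with or without convexity. For the step size $\eta=O(1/\sqrt d)$ of \cite[Theorem~1]{clion}, Theorem~\ref{th:upper} gives at most $O(T^2/N)$ in place of $O(1/(N\tau^T))$. For $\eta=\frac1{\sqrt dT}$ and any $T\ge N$, the rate is $\Theta(\min(1,\sqrt{d/N}))$.
\end{remark}

The analysis in~\cite{clion} treats $\tau$ as a deterministic bound shared by the runs being compared. We formalize this as follows. Lion has \emph{margin} $\tau\in(0,G]$ on a loss if, for every sequence of $T$ input samples, each coordinate of each $c_t$ is zero or has absolute value at least $\tau$. This condition is restrictive, but it gives a much better bound than $\tau^{-T}/N$ for small $\tau$.

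\begin{theorem}\label{th:margin}
Suppose that Assumptions~\ref{as:L} and~\ref{as:G} hold and that Lion has margin $\tau$. Put $R=\eta\sqrt d\,\Gamma_T$ and $q=1+\big\lceil\frac{\ln(5G/\tau)}{1-\beta_2}\big\rceil$. Then
\[
|\gen|\le\frac{2GRq}{N}\times
\begin{cases}1&\text{if }4L\eta\sqrt d\,q\le\tau,\\ 4L\eta\sqrt d\,T/\tau&\text{otherwise.}\end{cases}
\]
\end{theorem}

\begin{remark}
Take $\eta=\frac1{\sqrt dT}$ and constant $G,L,\beta_2$. The bound is $\widetilde O(\frac1{\tau N})$ for every $T$, and it is $O(\ln(5G/\tau)/N)$ once $T\ge4Lq/\tau$. With a constant margin, unmodified Lion thus has error $O(\frac1N)$ at the step size that \cite{clion} prescribes for CLion.
\end{remark}

\subsection{Generalization Error of CLion Optimizer}
Theorem~\ref{th:upper} applies to CLion with $B=B_\nu$. We now give a lower bound. The full proofs for this subsection are in Appendix~\ref{app:clion}.

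\begin{theorem}\label{th:clion}
Consider CLion with $d\ge4$, $w_0=0$, $\eta\lambda T\le\frac12$, $T\ge\frac8{1-\beta_2}$ and $0<\nu\le G/400$. For every $N$ and $L$, there is a non-negative convex loss satisfying Assumptions~\ref{as:L} and~\ref{as:G}, with $\xi$ uniform on $\{\pm1\}$, such that
\[
\gen\gtrsim G\,\eta TB_\nu\,\frac{\sqrt n}{N}.
\]
\end{theorem}

\begin{corollary}\label{cor:clion}
Let $\nu\ge1$ and $\eta=\frac1{\sqrt dT}$. Under Assumptions~\ref{as:L}--\ref{as:V}, CLion satisfies
\[
|\gen|\le G(\sigma+5LG)\,\frac1N\sqrt{\frac nd}.
\]
If also $d\ge4$, $w_0=0$, $\lambda\le\sqrt d/2$, $T\ge\frac8{1-\beta_2}$ and $G\ge400\nu$, then some convex loss has $\gen\gtrsim\frac{G^2}N\sqrt{n/d}$. For constant $G$ and $L$, the worst-case error is then $\Theta(\sqrt{n/d}/N)$.
\end{corollary}

\begin{proof}
Here $B_\nu=G$, so $R\le G/\sqrt d$ and $LR\sqrt{\min(d,n)}\le LG$. Apply Theorems~\ref{th:upper} and~\ref{th:clion}.
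\end{proof}

\begin{remark}
For $d\gg n$, the corollary improves \cite[Theorem~2]{clion} by a factor $\sqrt{d/n}$. For $d\ll n$, it contradicts that theorem. For example, $d=4$, $\nu=\lambda=L=1$, $G=\sigma=400$, fixed $\beta_1,\beta_2\in(0,1)$ and $T=N\to\infty$ give an error of order $N^{-1/2}$.

The proof in~\cite{clion} uses $\|h_\nu(c)-h_\nu(c')\|\le2\sqrt d\|c-c'\|$, but checks it only when $c$ and $c'$ take the same branch. The inequality fails across branches, since $h_1(2,0)=(1,0)$ while $h_1(2,\epsilon)=(2,\epsilon)$ for $0<\epsilon<1$.
\end{remark}

\begin{remark}
The experiments in~\cite{clion} use $\nu\le10^{-6}$. For $\nu\le G/\max(400,\sqrt d)$ and $\eta=\frac1{\sqrt dT}$, Theorem~\ref{th:clion} gives $\gen\gtrsim G\sqrt n/N$ in every dimension $d\ge4$. Moreover, the instance of Theorem~\ref{th:lower} has finitely many trajectories. On it, CLion coincides with Lion for all sufficiently small $\nu$ and inherits the same lower bound.
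\end{remark}

A Lipschitz activation restores the rate $O(\frac1N)$. We record this for comparison. Its proof is the standard recursion of~\cite{hardt}.

\begin{proposition}\label{prop:lip}
Under Assumptions~\ref{as:L} and~\ref{as:G}, if $h$ is $\frac1\nu$-Lipschitz, then $|\gen|\le\frac{2G^2}{LN}(e^{\eta LT/\nu}-1)$.
\end{proposition}

An example is the coordinatewise clipping of $c/\nu$ to $[-1,1]$, a member of the Lion-$\mathcal K$ family~\cite{lionk}. At $\eta=\frac1{\sqrt dT}$, its error is $O(\frac1N)$ for all $\nu\ge1/\sqrt d$.

\section{Conclusions}
We found the worst-case generalization rate of Lion and SignSGD. It is polynomial in $T$, and neither momentum nor, for small weight decay, convexity improves it. We also found the exact rate of CLion at its prescribed parameters, which sharpens the earlier statement in high dimension and corrects it in low dimension.

The lower bounds use exact arithmetic and very small gradient coordinates. They describe what the assumptions allow and need not describe typical training. We do not claim tightness for $\sigma\ll G$, for Lion with $LR\sqrt{\min(d,n)}\ll G$, or for the dependence on $\tau$ in Theorem~\ref{th:margin}. For CLion with the other thresholds and step sizes covered by Theorem~\ref{th:clion}, our bounds can differ by a factor of order up to $\sqrt{\min(d,n)}$.

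\appendix

\section{Generalization Analysis of Lion Optimizer}\label{app:lion}

\subsection{Proof of Theorem~\ref{th:upper}}
Condition on $\bj$ and let $J=\{j_1,\dots,j_T\}$, so that $|J|\le n$. For $i\notin J$, the sample $\xi_i$ is independent of $w_T$. The conditional expected gap is therefore
\begin{equation}\label{eq:seen}
\frac1N\,\E\sum_{i\in J}\big(F(w_T)-f(w_T;\xi_i)\big).
\end{equation}
Let $\mathcal B$ be the ball of radius $R$ around $\bar w=\rho^Tw_0$, which contains $w_T$. Write
\[
f(w;\xi)=f(\bar w;\xi)+\langle\nabla f(\bar w;\xi),w-\bar w\rangle+e(w;\xi).
\]
The first term contributes zero to \eqref{eq:seen}. The second contributes, in absolute value, at most
\[
\frac RN\,\E\Big\|\sum_{i\in J}\big(\nabla F(\bar w)-\nabla f(\bar w;\xi_i)\big)\Big\|\le\frac{R\sigma\sqrt n}N.
\]
The remainder vanishes at $\bar w$ and is $K$-Lipschitz on $\mathcal B$, where $K=\min(2G,LR)$. Put $Z_w=\sum_{i\in J}(\E_\xi e(w;\xi)-e(w;\xi_i))$. Then $|Z_w|\le2nKR$ on $\mathcal B$, which settles the case $d\ge n$.

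For $d<n$, Hoeffding's lemma shows that $Z_w-Z_{w'}$ is centered and sub-Gaussian with variance proxy $nK^2\|w-w'\|^2$. Take $\mathcal N_0=\{\bar w\}$. For $l\ge1$, take a $2^{-l}R$-net $\mathcal N_l\subset\mathcal B$ with at most $(3\cdot2^l)^d$ points, and link each of its points to a nearest point of $\mathcal N_{l-1}$. The sub-Gaussian maximal inequality and the Lipschitz continuity of $Z$ give
\[
\E\sup_{w\in\mathcal B}Z_w\le\sum_{l\ge1}\sqrt n\,K\,2^{1-l}R\sqrt{2d\ln(3\cdot2^l)}\le2\sqrt{2\ln12}\,KR\sqrt{nd}\le5KR\sqrt{nd}.
\]
The middle step is Jensen's inequality with weights $2^{-l}$. The same bound holds for $-Z$. Adding the contributions proves the theorem. \qed

\subsection{Tools for the Lower Bounds}
The constructions borrow several ideas. The maximum of hinge functions indexed by a code comes from Feldman~\cite{feldman}. Storing the sample in the iterate appears in~\cite{schliserman,livni}. Overfitting by a majority vote is the idea of the boosting attack in~\cite{ladder}. Convex interpolation of finite data is classical; see~\cite{taylor}, and \cite{livni} for its use in generalization lower bounds. The next lemma, which gives each coordinate its own scale, is what lets us apply these ideas to Lion on smooth convex losses.

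\begin{lemma}[\textbf{Triangular Interpolation}]\label{lem:interp}
Let $\mathcal X\subset\R^d$ and the sample space be finite. For $j\in[d]$, let the target $\Phi_j(w;\xi)\in\R$ depend on $w\in\mathcal X$ only through $(w)_1,\dots,(w)_{j-1}$. Then there are $\epsilon,r_0>0$ and convex Lipschitz functions $H(\cdot;\xi)$ on $\R^d$, with Lipschitz gradients, such that
\[
\partial_jH(w';\xi)=\epsilon^j\big((w)_j-\Phi_j(w;\xi)\big)\qquad\text{whenever }w\in\mathcal X\text{ and }\|w'-w\|<r_0.
\]
\end{lemma}

\begin{proof}
Fix $\xi$ and omit it from the notation. For $w\in\mathcal X$, define the affine function
\[
A_w(w')=\sum_{j=1}^d\epsilon^j\Big[\tfrac12\big((w)_j-\Phi_j(w)\big)^2+\big((w)_j-\Phi_j(w)\big)(w'-w)_j\Big].
\]
Let $w\ne w'$ be points of $\mathcal X$ that first differ in coordinate $j$. Then $\Phi_l(w)=\Phi_l(w')$ for all $l\le j$, so
\[
A_{w'}(w')-A_w(w')=\tfrac12\epsilon^j(w'-w)_j^2+O(\epsilon^{j+1})\qquad(\epsilon\to0).
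\]
There are finitely many triples $(w,w',\xi)$, so a single small $\epsilon$ makes all these differences positive. Hence, for some $r_0>0$, the convex Lipschitz function $\max_{w\in\mathcal X}A_w$ equals $A_{w'}$ within distance $2r_0$ of each $w'\in\mathcal X$.

Let $H$ be its convolution with a smooth probability density supported in the ball of radius $r_0$. This preserves convexity, the Lipschitz bound and the gradients within distance $r_0$ of $\mathcal X$. It also makes the Hessian bounded.
\end{proof}

\begin{lemma}[\textbf{Influence of a Weighted Vote}]\label{lem:infl}
Let $T\ge2$ and $t_0=\lfloor T/2\rfloor$. Fix $\omega_1,\dots,\omega_{t_0}\in[0,1]$ with sum at least $t_0/3$. Let $e$ be uniform on $\{\pm1\}^N$ and independent of $\bj$. Put
\[
v=\sign_+\Big(\sum_{s=1}^{t_0}\omega_se_{j_s}\Big),\qquad I_i=\E[ve_i\mid\bj].
\]
Then $I_i$ is the probability, given $\bj$, that flipping $e_i$ changes $v$. Moreover, $\sum_iI_i^2\le1$ and $\E\sum_iI_i\ge\sqrt n/200$.
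\end{lemma}

\begin{proof}
The first claim holds because $v$ is nondecreasing in $e_i$. The second is Bessel's inequality.

Let $W_i=\sum_{s\le t_0:\,j_s=i}\omega_s$ and $Y=\sum_iW_ie_i$. Given $\bj$, we have $\E Y^2=\|W\|_2^2$ and $\E Y^4\le3\|W\|_2^4$. Repeated use of H\"older's inequality gives
\[
\frac{\|W\|_2}{\sqrt3}\le\E\big[|Y|\mid\bj\big]=\sum_iW_iI_i\le\|W\|_4\|I\|_{4/3}\le\|W\|_4\|I\|_1^{1/2}\|I\|_2^{1/2}.
\]
Thus $\|I\|_1\ge\|W\|_2^2/(3\|W\|_4^2)$.

Let $n_0=\min(t_0,N)\ge n/3$. The vector $W$ has at most $n_0$ non-zero entries, so $\|W\|_2^2\ge t_0^2/(9n_0)$. Each $W_i$ is at most a binomial variable with mean $\alpha=t_0/N$. Hence
\[
\E\|W\|_4^4\le N(\alpha+7\alpha^2+6\alpha^3+\alpha^4)\le15N\max(\alpha,\alpha^4)=15t_0^4/n_0^3.
\]
Jensen's inequality for $x\mapsto x^{-1/2}$ now gives $\E\|I\|_1\ge\sqrt{n_0}/(27\sqrt{15})\ge\sqrt n/200$.
\end{proof}

\begin{lemma}\label{lem:boost}
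Take weights as in Lemma~\ref{lem:infl}, an odd integer $p\le n$, and samples $\xi_i$ uniform on $\{\pm1\}^p$. Let $v=\sign_+(\sum_{s\le t_0}\omega_s\xi_{j_s})\in\{\pm1\}^p$. Then $\sum_{i=1}^N\E\sign\langle v,\xi_i\rangle\gtrsim\sqrt{pn}$.
\end{lemma}

\begin{proof}
Given $\bj$, the products $(v)_l(\xi_i)_l$ for $l\in[p]$ are independent signs with mean $I_i\ge0$. Let $\phi(I)$ be the expected sign of a sum of $p$ independent signs with mean $I$. Then $\phi(0)=0$, and differentiating in each of the $p$ means gives
\[
\phi'(I)=p\binom{p-1}{(p-1)/2}2^{-(p-1)}(1-I^2)^{(p-1)/2}\ge\sqrt{p/2}\,(1-I^2)^{(p-1)/2}.
\]
The last factor is at least $\frac12$ for $0\le I\le1/\sqrt p$. Hence $\phi(I)\ge\frac13\min(1,\sqrt pI)$ on $[0,1]$.

With $\alpha=1/200$, we have $\min(1,x)\ge\alpha x-\alpha^2x^2/4$ for $x\ge0$. Lemma~\ref{lem:infl} and $p\le n$ then give
\[
\E\sum_i\phi(I_i)\ge\frac{\alpha^2}3\Big(\sqrt{pn}-\frac p4\Big)\ge\frac{\alpha^2}4\sqrt{pn}.\qedhere
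\]
\end{proof}

For $r>0$, let $\psi_r$ be the smoothed hinge: $\psi_r(s)=0$ for $s\le0$, $\psi_r(s)=s^2/(2r)$ for $0\le s\le r$, and $\psi_r(s)=s-r/2$ for $s\ge r$.

\begin{lemma}\label{lem:hinge}
Let $(a_u)_{u\in U}$ be finitely many unit vectors, let $\theta\in\R$ and $r>0$, and let $V\subset U$. Define
\[
P_V(w)=\min_{w'}\Big\{\max\big(0,\max_{u\in V}\langle a_u,w'\rangle-\theta\big)+\frac{\|w-w'\|^2}{2r}\Big\}.
\]
Then $P_V$ is convex, $1$-Lipschitz and $\frac1r$-smooth. If $v\in U$ and $\langle a_u,w\rangle\le\theta-r$ for all $u\ne v$, then $P_V(w)=\psi_r(\langle a_v,w\rangle-\theta)$ when $v\in V$, and $P_V(w)=0$ otherwise.
\end{lemma}

\begin{proof}
The first properties hold for the Moreau envelope of any convex $1$-Lipschitz function. For such a function, the minimizing $w'$ lies within distance $r$ of $w$. On that ball, all terms with $u\ne v$ are non-positive. So $P_V(w)$ equals the envelope of the single hinge indexed by $v$ if $v\in V$, and equals zero otherwise.
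\end{proof}

Finally, in both lower bounds it suffices to construct a $G$-Lipschitz, $\frac L2$-smooth loss $f$ on a finite sample space, \emph{possibly with negative values}. To see this, take $r=2G^2/L$ and a constant $A$. The loss $\psi_r(f+A)$ is non-negative, $G$-Lipschitz and $L$-smooth, and it is convex if $f$ is. For large $A$, it equals $f$ plus a constant on a neighborhood of all the iterates. The trajectories and $\gen$ are then unchanged.

\subsection{Proof of Theorem~\ref{th:lower}}
We treat cases (a) and (b) together. If both hold, we use (a).

\paragraph{Step 1: The samples and the code.}
Let $t_0=\lfloor T/2\rfloor$ and $k=\lfloor d/3\rfloor\ge d/5$. Let $p$ be the largest odd integer not exceeding $\max(1,\min(k/6,n))$. Then
\[
\min(d,n)/90\le p\le\min(k,n).
\]
Samples are uniform on $U=\{\pm1\}^p$.

Choose $C_u\in\{\pm1\}^k$ for $u\in U$ such that $\langle C_u,C_{u'}\rangle\le k/2$ whenever $u\ne u'$. For $p=1$, take $C_u=u\one$. For $p>1$, choose the codewords greedily. By Hoeffding's inequality, each one excludes a fraction at most $e^{-k/8}$ of the cube, and $2^pe^{-k/8}<1$ because $p\le k/6$.

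Set $\omega_s=\rho^{t_0-s}\in[\frac12,1]$ in case (a) and $\omega_s=1$ in case (b). Let $v$ be the vote of Lemma~\ref{lem:boost}. There is a function $\dec:\R\to\{\pm1\}$ such that
\begin{equation}\label{eq:dec}
\dec\Big(\sum_{s\le t_0}\rho^{t_0-s}e_s\Big)=\sign_+\Big(\sum_{s\le t_0}\omega_se_s\Big)\qquad\text{for all }e\in\{\pm1\}^{t_0}.
\end{equation}
In case (a), take $\dec=\sign_+$. In case (b), the argument on the left determines $e$, because a non-zero polynomial with coefficients in $\{-1,0,1\}$ has no rational root in $(0,1)$.

\paragraph{Step 2: The steering term.}
Order the coordinates as $y\in\R^k$, $z\in\R^p$, $x\in\R^k$, followed by the unused coordinates. On any loss, the iterates of Lion lie in the finite set
\[
\mathcal X=\Big\{\eta\sum_{s=1}^t\rho^{t-s}e_s:\ 0\le t\le T,\ e_s\in\{-1,0,1\}^d\Big\}.
\]
Fix $M\ge1$ so large that
\begin{equation}\label{eq:M}
(1-\beta_1)(M^t-\eta T)>M^{t-1}+\eta T\qquad\text{for all }t\in[T].
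\end{equation}
Suppose that $w\in\mathcal X$ has $(y)_1=\eta\Gamma_{t-1}$ for some $t\in[T]$, which is then unique. Define the targets of the $z$ and $x$ blocks by
\[
(\Phi_z,\Phi_x)=
\begin{cases}
(M^t\xi,\ 0)&t\le t_0,\\
(M^t\one,\ M^tC_{\hat v})&t>t_0,
\end{cases}
\qquad\text{where}\quad
(\hat v)_l=\dec\Big(\frac{(z)_l/\eta-\Gamma_{t-1-t_0}}{\rho^{t-1-t_0}}\Big).
\]
Set all other targets to zero. Each target depends only on $\xi$ and on earlier blocks. Let $H$ be given by Lemma~\ref{lem:interp}.

\paragraph{Step 3: The loss.}
Let $\mu=8$ in case (a) and $\mu=0$ in case (b). Put
\[
X^*=\Gamma_{T-t_0},\qquad \ell^*=\mu\Gamma_T+\tfrac34X^*,\qquad \zeta=\eta\sqrt{\frac k{1+\mu^2}},\qquad r=\frac{\zeta X^*}8.
\]
Since $X^*\ge\Gamma_T/2$, we have $r\ge R/300$. Apply Lemma~\ref{lem:hinge} with this $r$, with $\theta=\zeta\ell^*$, and with
\[
a_u=\frac{(\mu\one,\,0,\,C_u,\,0)}{\sqrt{(1+\mu^2)k}}.
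\]
Let $V(\xi)=\{u\in U:\langle u,\xi\rangle<0\}$. Define $Q(\cdot;\xi)=P_U+P_{V(\xi)}$ in case (a) and $Q(\cdot;\xi)=-P_{V(-\xi)}$ in case (b). The loss is
\[
f(w;\xi)=-\frac G{4\sqrt k}\langle\one,y\rangle+KQ(w;\xi)+\delta H(w;\xi),\qquad K=\min\Big(\frac G{16},\frac{Lr}8\Big).
\]
We choose $\delta>0$ last, and $O(\delta)$ may depend on all other parameters. For small $\delta$, the loss is $G$-Lipschitz and $\frac L2$-smooth. It is convex in case (a).

Consider a point $w$ with $y=\eta\Gamma_t\one$ and $x=\eta XC_v$, where $t\le T$ and $0\le X\le X^*$. It satisfies
\[
\langle a_v,w\rangle=\zeta(\mu\Gamma_t+X),\qquad
\langle a_u,w\rangle\le\zeta(\mu\Gamma_T+X^*/2)=\theta-2r\quad(u\ne v).
\]
Since $p$ is odd, $\langle v,\xi\rangle$ is never zero. By Lemma~\ref{lem:hinge}, in a neighborhood of such a point,
\begin{equation}\label{eq:Q}
Q(w;\xi)=\big(b-\tfrac12\sign\langle v,\xi\rangle\big)\,\psi_r(\langle a_v,w\rangle-\theta),
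\end{equation}
where $b=\frac32$ in case (a) and $b=-\frac12$ in case (b).

\paragraph{Step 4: A scalar recursion.}
Define deterministic sequences $X_t$ and $\ell_t=\mu\Gamma_t+X_t$ as follows. Let $X_t=0$ for $t\le t_0$. For $t>t_0$, let
\[
X_t=\begin{cases}\rho X_{t-1}-1&\text{in case (a), if }\ell_{t-1}>\ell^*,\\ \rho X_{t-1}+1&\text{otherwise.}\end{cases}
\]
We claim that
\begin{equation}\label{eq:X}
0\le X_t\le X^*\quad(t\le T),\qquad X_T\ge\tfrac78X^*.
\end{equation}
The upper bound is immediate. If the first branch is never used, then $X_t=\Gamma_{t-t_0}$ for $t\ge t_0$, and \eqref{eq:X} holds. This covers case (b).

In case (a), the sequence $\ell_t$ is increasing, because $|X_{t-1}|\le T$ gives
\[
\ell_t-\ell_{t-1}\ge8\rho^{t-1}-1-\eta\lambda T>0.
\]
Suppose that the first branch is used, and let $t_1\in(t_0,T)$ be the first time with $\ell_{t_1}>\ell^*$. That branch is then used exactly at the steps $t>t_1$. Moreover,
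\[
4\Gamma_{T-t_1}\le8\rho^{t_1}\Gamma_{T-t_1}=8(\Gamma_T-\Gamma_{t_1})<X_{t_1}-\tfrac34X^*\le\tfrac14X^*.
\]
Thus $X_T=X^*-2\Gamma_{T-t_1}\ge\frac78X^*$. For $t\ge t_1$, the inequality $\ell_t>\ell^*$ gives $X_t>\frac34X^*>0$. This proves \eqref{eq:X}.

\paragraph{Step 5: The trajectory.}
We show by induction that, for small $\delta$ and every sample sequence, the unused coordinates stay at zero and
\[
y_t=\eta\Gamma_t\one,\qquad x_t=\eta X_tC_v,\qquad
z_t=\begin{cases}\eta\sum_{s\le t}\rho^{t-s}\xi_{j_s}&t\le t_0,\\ \rho^{t-t_0}z_{t_0}+\eta\Gamma_{t-t_0}\one&t>t_0.\end{cases}
\]
Assume this up to time $t-1$. By \eqref{eq:X}, formula \eqref{eq:Q} holds near $w_0,\dots,w_{t-1}$.

Suppose that a coordinate has target $\pm M^t$ at step $t$. Its earlier targets have absolute value at most $M^{t-1}$, and its iterates have absolute value at most $\eta T$. By \eqref{eq:unroll} and \eqref{eq:M},
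\begin{equation}\label{eq:steer}
\text{the contribution of $\delta H$ to this coordinate of $-c_t$ has the sign of the target.}
\end{equation}
We now check each block.
\begin{itemize}
\item All gradients so far vanish in the unused coordinates.
\item Every gradient so far has $y$-coordinates at most $(-G/4+2K)/\sqrt k+O(\delta)<0$. Hence $y_t=\rho y_{t-1}+\eta\one$.
\item Only $\delta H$ contributes to the $z$ block, so \eqref{eq:steer} gives the formula for $z_t$.
\item For $t\le t_0$, all gradients so far vanish in the $x$ block, so $x_t=0$.
\end{itemize}
It remains to treat $x_t$ for $t>t_0$. By \eqref{eq:dec}, its target is $M^tC_v$.

In case (b), every $\nabla_xQ$ so far is a non-positive multiple of $C_v$. These terms reinforce \eqref{eq:steer}, so $x_t=\rho x_{t-1}+\eta C_v$.

In case (a) with $\ell_{t-1}\le\ell^*$, every $\nabla Q$ so far is zero, and the same update follows.

In case (a) with $\ell_{t-1}>\ell^*$, every $\nabla_xQ$ so far is a non-negative multiple of $C_v$. The contribution of $KQ$ to the $x$ block of $c_t$ is then $C_v$ times a coefficient of at least
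\[
\frac{(1-\beta_1)K\,\psi_r'\big(\zeta(\ell_{t_1}-\ell^*)\big)}{\sqrt{65k}}>0.
\]
This bound does not depend on $\delta$, so it dominates the contribution of $\delta H$ for small $\delta$. Hence $x_t=\rho x_{t-1}-\eta C_v$. In all three situations, $x_t=\eta X_tC_v$, which completes the induction.

\paragraph{Step 6: The gap.}
The number $\Psi=\psi_r(\zeta(\ell_T-\ell^*))$ is deterministic. By \eqref{eq:X}, we have $\Psi\ge\psi_r(r)=r/2$. A fresh sample $\xi$ satisfies $\E_\xi\sign\langle v,\xi\rangle=0$. Formula \eqref{eq:Q} at $w_T$ therefore gives
\[
\gen=\frac{K\Psi}{2N}\sum_{i=1}^N\E\sign\langle v,\xi_i\rangle+O(\delta).
\]
For small $\delta$, Lemma~\ref{lem:boost} yields $\gen\gtrsim Kr\sqrt{pn}/N$. The bounds $r\gtrsim R$, $K\gtrsim\min(G,LR)$ and $p\gtrsim\min(d,n)$ finish the proof. \qed

\subsection{Proof of Theorem~\ref{th:margin}}
First assume that $4L\eta\sqrt d\,q\le\tau$. Run Lion on two input sequences that differ only at position $s$, and mark the second run with primes. We claim that $\sign(c_t)=\sign(c_t')$ unless $s\le t<s+q$.

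This is clear for $t<s$. Let $t\ge s+q$, and assume the claim at all earlier times. At most $q$ earlier sign vectors differ, so $\|w_l-w_l'\|\le2\eta\sqrt d\,q$ for all $l<t$. Consequently, $\|g_l-g_l'\|\le\tau/2$ for all $l\le t$ with $l\ne s$. Also $\|g_s-g_s'\|\le2G$ and $\kappa_{t-s}\le\beta_2^{q-1}\le\tau/(5G)$. By \eqref{eq:unroll},
\[
\|c_t-c_t'\|\le\frac\tau2+\frac{2\tau}5<\tau.
\]
Under the margin condition, coordinates with different signs differ by at least $\tau$. This proves the claim, and hence
\[
\|w_T-w_T'\|\le D_s:=2\eta\sqrt d\sum_{t=s}^{\min(T,s+q-1)}\rho^{T-t},\qquad\text{where}\quad\sum_{s=1}^TD_s\le2qR.
\]

Now take datasets that differ in sample $i$, and run Lion on both with the same indices. Change the input sequence one position at a time. The outputs then differ by at most $\sum_{s:j_s=i}D_s$, whose expectation is at most $2qR/N$. Assumption~\ref{as:G} and Lemma~\ref{lem:stab} give $|\gen|\le2GRq/N$.

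With $T$ in place of $q$, the claim holds trivially for every step size. So we always have $|\gen|\le2GRT/N$. If $4L\eta\sqrt d\,q>\tau$, then $T\le q\cdot4L\eta\sqrt d\,T/\tau$, which gives the second case. \qed

\section{Generalization Analysis of CLion Optimizer}\label{app:clion}

\subsection{Proof of Theorem~\ref{th:clion}}
We let a weighted vote of the samples decide which branch CLion takes in the second half of the run. The two branches move at different speeds. Shin and Park~\cite{shin} used a data-dependent jump in speed for rounded full-batch gradient descent. Here the vote must be accumulated from single samples and read from the iterate.

\paragraph{Step 1: A linear loss.}
Let $t_0=\lfloor T/2\rfloor$, and put
\[
k=\min\Big(d-3,\Big\lfloor\Big(\frac G{400\nu}\Big)^2\Big\rfloor\Big)\ge1,\qquad
a_0=\frac G{8\sqrt k},\qquad
a=\begin{cases}a_0&a_0\ge4,\\ a_0/24&a_0<4.\end{cases}
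\]
Then $a_0\ge50\nu$, $a>2\nu$ and $\sqrt k\gtrsim\min(\sqrt d,G/\nu)$. Order the coordinates as $y\in\R^2$, $z\in\R^k$, $x\in\R$, followed by the unused coordinates. Define
\[
f_0(w;\xi)=-a\langle(1,2),y\rangle-a(2+\xi)\langle\one,z\rangle.
\]
Its gradient has norm at most $a\sqrt{5+9k}\le G/2$. Its gradient estimator $\bar c_t$ does not depend on the iterates:
\[
-\bar c_t=\big(a\gamma_t(1,2),\ u_t\one,\ 0,\ 0\big),\qquad u_t=a\sum_{s\le t}\kappa_{t-s}(2+\xi_{j_s}).
\]
The assumption on $T$ gives $t_0\ge3/(1-\beta_2)$. For $t>t_0$, we therefore have $\gamma_t\ge\frac12$ and $u_t\in[a/2,3a]$.

\paragraph{Step 2: A reference trajectory.}
For $s\le t_0$, let $\omega_s=\sum_{t=s}^{t_0}\rho^{t_0-t}\kappa_{t-s}$. Then $\frac12\gamma_{t_0-s+1}\le\omega_s\le1$, so
\[
\sum_{s\le t_0}\omega_s\ge\frac12\Big(t_0-\frac1{1-\beta_2}\Big)\ge\frac{t_0}3.
\]
Thus Lemma~\ref{lem:infl} applies to $v=\sign_+(\sum_{s\le t_0}\omega_s\xi_{j_s})$.

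Let $v_*=-1$ if $a_0\ge4$, and $v_*=1$ otherwise. Call $t$ a \emph{sign step} if $t>t_0$ and $v=v_*$, and an \emph{identity step} otherwise. Starting from $\bar w_0=0$, define
\[
\bar w_t=\begin{cases}\rho\bar w_{t-1}-\eta\sign(\bar c_t)&\text{at a sign step},\\ \rho\bar w_{t-1}-\eta\bar c_t&\text{at an identity step}.\end{cases}
\]
Let $\mathcal X$ be the finite set of all points $\bar w_{t-1}$, over $t\in[T]$ and all sample sequences.

We claim that the $(y,z)$ part of $\bar w_{t-1}$ determines both $t$ and the type of step $t$. Indeed, $2(\bar y_{t-1})_1-(\bar y_{t-1})_2=\eta\Gamma_l$, where $l$ is the number of sign steps already taken. This determines $l$. If $l>0$, then $t=t_0+l+1$, and $t$ is a sign step. If $l=0$, then
\[
(\bar y_{t-1})_1=\eta a\sum_{s=0}^{t-2}\rho^s\gamma_{t-1-s},
\]
which is strictly increasing in $t$ and so determines $t$. In that situation, $t$ is a sign step exactly when $t=t_0+1$ and $v=v_*$. The vote $v$ is determined by $\bar z_{t_0}=\eta a\sum_{s\le t_0}\omega_s(2+\xi_{j_s})\one$. This proves the claim.

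\paragraph{Step 3: CLion follows the reference trajectory.}
Put $b_t=1$ for $t\le t_0$. Since $\kappa_0>0$, we can define $b_t$ for $t>t_0$ recursively by
\begin{equation}\label{eq:cancel}
\sum_{s\le t}\kappa_{t-s}b_s=0.
\end{equation}
At $\bar w_{t-1}\in\mathcal X$, set the target of $x$ to $-b_t$ if $t$ is a sign step, and to $-1$ otherwise. Set all other targets to zero. By Step~2, Lemma~\ref{lem:interp} applies and gives a convex function $H$ that does not depend on $\xi$. Let $f=f_0+\delta H$. For small $\delta>0$, this loss is convex, $G$-Lipschitz and $\frac L2$-smooth.

Let $\Lambda$ be a Lipschitz constant of $H$, and take $\delta$ so small that
\[
\delta\eta T\Lambda<r_0\qquad\text{and}\qquad\delta\Lambda<\min(\nu,\,a/2-\nu).
\]
We show by induction that the CLion iterates on $f$ satisfy $\|w_t-\bar w_t\|\le\delta\eta t\Lambda$. Suppose this holds before step $t$. Then $\nabla H(w_{s-1})=\nabla H(\bar w_{s-1})$ for all $s\le t$. In particular, the unused coordinates of $c_t$ vanish. Also $\|c_t-\bar c_t\|\le\delta\Lambda$.
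\begin{itemize}
\item At an identity step, all earlier steps are identity steps. The $x$-coordinate of $c_t$ is $\delta\epsilon^{k+3}\gamma_t\in(0,\nu)$. Hence $h_\nu(c_t)=c_t$.
\item At a sign step, the $x$-coordinate of $c_t$ is zero by \eqref{eq:cancel}. All $y$- and $z$-coordinates are at most $-a/2+\delta\Lambda<-\nu$. Hence $h_\nu(c_t)=\sign(\bar c_t)$.
\end{itemize}
In both cases the distance grows by at most $\delta\eta\Lambda$, which completes the induction.

\paragraph{Step 4: The gap.}
Write $\bar z_T=Z\one$. Then $Z=\eta\sum_{t\le T}\rho^{T-t}s_t$, where the speed $s_t$ is $u_t$ at an identity step and $1$ at a sign step. The only term of $f$ that depends on the sample is $-a\xi\langle\one,z\rangle$. Therefore
\[
\gen=\frac{ak}N\sum_{i=1}^N\E[\xi_iZ]+O(\delta).
\]
Fix $\bj$ and the other samples, and change $\xi_i$ from $-1$ to $1$. No $u_t$ decreases. So if $v$ is unchanged, no speed decreases. If $v$ changes, it goes from $-1$ to $1$. The speeds up to time $t_0$ still do not decrease, and each later speed changes as follows.
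\begin{itemize}
\item If $a_0\ge4$, it goes from $1$ to at least $a_0/2$.
\item If $a_0<4$, it goes from at most $3a<\frac12$ to $1$.
\end{itemize}
In both cases the increase is at least $\Delta=\max(a_0,1)/8$. By Lemma~\ref{lem:infl},
\[
\sum_{i=1}^N\E[\xi_iZ]\ge\frac12\eta\Gamma_{T-t_0}\Delta\,\E\sum_{i=1}^NI_i\gtrsim\eta T\Delta\sqrt n.
\]
Finally,
\[
ak\Delta\ge\frac1{192}\max\Big(\frac{G^2}{64},\frac{G\sqrt k}8\Big)\gtrsim GB_\nu.
\]
Taking $\delta$ small enough proves the theorem. \qed

\subsection{Proof of Proposition~\ref{prop:lip}}
Run the algorithm with the same indices on two datasets that differ in sample $i$. Let $D_t=\max_{s\le t}\E\|w_s-w_s'\|$, so that $D_0=0$. Since $j_s=i$ has probability $1/N$,
\[
\E\|g_s-g_s'\|\le LD_{t-1}+\frac{2G}N\qquad(s\le t).
\]
By \eqref{eq:unroll}, the same bound holds for $\E\|c_t-c_t'\|$. Hence
\[
D_t\le\Big(1+\frac{\eta L}\nu\Big)D_{t-1}+\frac{2\eta G}{\nu N},
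\qquad\text{and so}\qquad
D_T\le\frac{2G}{LN}\big(e^{\eta LT/\nu}-1\big).
\]
Assumption~\ref{as:G} and Lemma~\ref{lem:stab} complete the proof. \qed

\end{document}
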